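# ON THE COMPUTATIONAL POWER OF NETWORKS THAT GUESS THEIR FAULT PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recurrent networks with integer weights that choose their fault probabilities nondeterministically. Such a network has finitely many states, but its guess is a vector of real numbers that stays in force throughout the computation.

We prove that with bounded error these networks recognize only regular languages. The smallest equivalent deterministic automaton is *triply* exponential in the number of neurons in the worst case, and one guessed probability already forces this size.

Regularity follows from a general property of stochastic matrices. Every sufficiently long word of length $n$ has a nonempty factor whose deletion changes the acceptance probability of *all* $d$-state probabilistic automata by at most $n^{-1+\varepsilon}$. This extends Rabin's isolated cut-point theorem to arbitrary families of $d$-state automata, and to margins that vanish as fast as $n^{-1+\varepsilon}$. The exponent 1 is optimal.

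## 1 Introduction

In her study of faulty and asynchronous networks, Siegelmann [Sie] introduced an unusual form of nondeterminism. The architecture of a network is fixed, and on each input it guesses the *probabilities* with which its devices fail. The nondeterminism is *weak* if the guesses are bits and *strong* if they are real numbers. Her Theorem 11 states that neither form adds power. The argument is that only $O(\log T)$ bits of each probability matter in time $T$, so all guesses can be tried in turn.

That argument needs memory. A network with integer weights has finitely many states and sees its input once, so it can neither enumerate the guesses nor store one. For fixed probabilities, such a network is reduced to a finite automaton by Rabin's theorem [Rab63]. But Rabin's proof rests on the compactness of the set of state distributions, and this is lost under guessing. What a prefix leaves behind is now a *function* from guesses to distributions. Two states suffice to produce the functions $(1-v)^n$, which have no uniformly convergent subsequence on $[0,1]$.

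We therefore ask: *what is a guessed real probability worth to a finite-state network?* The guess acts as a read-only analog register, which the network can sample at any point of the input. We show that it gives no new languages, and we determine how much it saves in size.

### 1.1 Main Results

1. From every long word one can delete a short factor without any $d$-state probabilistic automaton noticing by more than $n^{-1+\varepsilon}$ (Theorem 1). The same factor works for all the automata.

2. If a family of $d$-state probabilistic automata tells the members of a language from its nonmembers with margin $\Omega(n^{-c})$, where $c<1$, then the language is regular. This fails for $c=1$ (Theorem 2). In particular, integer networks that guess their fault probabilities recognize only regular languages.

3. The cost of conversion to a deterministic automaton is given in Table 1 (Theorems 3 and 4). Strong nondeterminism is thus exponentially more succinct than weak nondeterminism.

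| Integer network of size $N$ | Languages | Worst-case size of the minimal automaton |
|---|---|---|
| deterministic | regular | $2^{\Theta(N)}$ |
| probabilistic, weak guesses | regular | $2^{2^{\Theta(N)}}$ |
| probabilistic, strong guesses | regular | $2^{2^{2^{\Theta(N)}}}$ |

Table 1: The cost of determinization. The first two rows follow by classical arguments.

### 1.2 Previous Work: Finite Automata and Their Coins

Rabin's theorem concerns one automaton and a constant margin. His counting argument can be combined with lower bounds on the number of distinguishable prefixes, as in [DS90, KF90]. For a single $d$-state automaton this reaches margins of order $n^{-1/(d-1)}$. Theorem 2 allows infinite families, and its exponent does not depend on $d$.

Condon, Hellerstein, Pottle and Wigderson [CHPW98] proved regularity for one-way automata with both nondeterministic and random states. Their choices are discrete and are made afresh at each step, whereas ours is a real parameter shared by all steps. Aaronson and Drucker [AD11] treat the bias of a coin as trusted advice that depends only on the input length. Our bias depends on the input and is not trusted.

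Several of our tools come from elsewhere.

- Lemma 3.3 adapts to general Markov chains the bounds on the *coin problem* for branching programs of Brody and Verbin [BV10] and Steinberger [Ste13]. Reducing the width through collisions is their idea. Passing to higher orders through a relative first-order bound follows [CHRT18].
- Lemma 3.2 uses a compactification in the spirit of Leung [Leu88], and the link between minimal subshifts and ideals of finite monoids found in Almeida [Alm05]. Multiplicative approximation of automata with one cost was studied in [CD13].
- The lower bound uses amplification by read-once formulas [Val84, BV10], and the device of accepting all ill-formed inputs [MS72].

### 1.3 Paper Organization

Section 2 defines the model. Section 3 determines its computational power, and Section 4 its succinctness. The proofs of three technical statements are deferred to Section 5. Section 6 marks the limits of the results and lists open problems.

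## 2 Networks That Guess: Definitions

Fix a finite alphabet $\Sigma$. A *$d$-state probabilistic automaton* $A$ consists of stochastic $d\times d$ matrices $M(a)$ for $a\in\Sigma$, an initial distribution $\pi$, and a vector $f\in[0,1]^d$. We put $M(a_1\cdots a_n)=M(a_1)\cdots M(a_n)$ and $P_A(w)=\pi M(w)f$. The norm of a matrix is the largest $\ell_1$ norm of a row. Hence

$$|P_A(xuy)-P_A(xu'y)|\le\|M(u)-M(u')\|. \tag{1}$$

Inequalities, absolute values and fractional powers of matrices are meant entrywise.

**Definition 2.1** A *$(d,r)$-architecture*, where $r\ge1$, has a set $Q$ of $d$ states, an initial state, and a transition function $Q\times\Sigma\times\{0,1\}^r\to Q$. Under a *guess* $v\in[0,1]^r$, the last argument is supplied at each step by $r$ independent coins, the $i$th showing 1 with probability $v_i$. This defines matrices $M_v(a)$. Together with a vector $f_v\in[0,1]^d$, which may depend arbitrarily on $v$, they define acceptance probabilities $P_v(w)$.

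In the networks of [Sie], each neuron applies $\sigma(x)=\min(1,\max(0,x))$ to an affine combination of activations, input bits, and outputs of probabilistic binary gates. With integer weights all activations are binary. So a network of size $N$, counting neurons and gates, is an architecture with $d\le2^N$ and $r\le N$. Here $f_v(q)$ is the probability that the network goes on to accept if the input ends in state $q$.

**Definition 2.2** An architecture *recognizes $L$ with strong guesses* if $\sup_vP_v(w)\ge2/3$ for $w\in L$ and $\sup_vP_v(w)\le1/3$ for $w\notin L$. With *weak guesses*, each $v_i$ is either fixed in advance or ranges over $\{0,1\}$.

Our upper bounds need only the following weaker property.

**Definition 2.3** A family $\mathcal A$ of probabilistic automata *separates $L$ with margin $\gamma(n)$* if

$$\sup_{A\in\mathcal A}|P_A(x)-P_A(y)|\ge\gamma(n)$$

for all $x\in L$ and $y\notin L$ of length at most $n$.

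Recognition with strong guesses gives margin $1/3$. So does any variant in which the supremum of Definition 2.2 is replaced by a sequence of suprema, infima and averages.

Words $x,y$ are *$L$-equivalent* if $xz\in L\Leftrightarrow yz\in L$ for all $z$. The number of classes is the size of the minimal deterministic automaton for $L$.

## 3 Computational Power of Networks That Guess

### 3.1 A Deletion That No Automaton Notices

Fix a $(d,r)$-architecture. A *run* on a word is specified by a starting state and the outcomes of all the coins. Its *count vector* $k\in\mathbb N^{2r}$ records the number $k_{i,b}$ of times that coin $i$ shows $b$. The probability of the run is $\prod_i v_i^{k_{i,1}}(1-v_i)^{k_{i,0}}$.

**Definition 3.1** Let $R\ge1$. A word $u'$ is an *$R$-shortening* of $u$ if:

- it is obtained from $u$ by deleting a nonempty factor; and
- for every run on $u'$, with count vector $k$, there is a run on $u$ with the same first and last states and count vector at most $Rk$.

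If $u'$ is an $R$-shortening of $u$, then $xu'y$ is an $R$-shortening of $xuy$.

**Lemma 3.2**

(a) For $\ell=2^{4^rd^2}$, every word of length $\ell$ has an $\ell$-shortening.

(b) For every $R>1$ there is an $\ell\ge2$ such that every word of length $\ell$ has an $R$-shortening.

Call a matrix $A$ *tangent* to a stochastic matrix $M$ if its rows sum to zero and $|A|\le M$. For $n\ge3$ put

$$\Lambda=2(240\,d\ln n)^d.$$

**Lemma 3.3** Let $M_1,\dots,M_m$ be stochastic $d\times d$ matrices, with $m\le n$.

(a) If each $A_t$ is tangent to $M_t$, then

$$\Big|\sum_tM_1\cdots M_{t-1}A_tM_{t+1}\cdots M_m\Big|\le\frac\Lambda2\,(M_1\cdots M_m+n^{-3}).$$

(b) Suppose all entries of the $M_t$ are at least $n^{-3}$, and $A^1_t,\dots,A^k_t$ are tangent to $M_t$. Then

$$\Big|\sum_{t_1<\dots<t_k}M_1\cdots A^1_{t_1}\cdots A^k_{t_k}\cdots M_m\Big|\le\Lambda^k\,M_1\cdots M_m,$$

where $A^i_{t_i}$ takes the place of $M_{t_i}$.

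A long word contains many disjoint windows that can be shortened. Lemma 3.3 bounds the sum of their effects, even when each effect is measured at its own worst guess. This yields the following statement.

**Proposition 3.4** Suppose every word of length $\ell\ge2$ has an $R$-shortening. Then from every word $w$ of length $n\ge\max(\ell,d,3)$ one can delete a nonempty factor of length at most $\ell$ so that the resulting word $w'$ satisfies

$$\sup_{v\in[0,1]^r}\|M_v(w)-M_v(w')\|\le2^{r\ell}\,(rd\ell\ln n)^{Crd}\;n^{-1/(2R-1)}. \tag{2}$$

Here $C$ is an absolute constant.

The two lemmas and the proposition are proved in Section 5.

**Theorem 1** *For every $\Sigma$, $d$ and $\varepsilon>0$ there are $\ell$ and $n_0$ with the following property. From every word $w$ of length $n\ge n_0$ one can delete a nonempty factor of length at most $\ell$ so that the resulting word $w'$ satisfies*

$$\|M(w)-M(w')\|\le n^{-1+\varepsilon}$$

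*in every $d$-state probabilistic automaton.*

*Proof.* Take an architecture with one coin for each triple $(q,a,q')$. From state $q$ on letter $a$, it moves to the first $q'$ whose coin shows 1, or to the last state if there is none. Every choice of stochastic matrices $M(a)$ arises from some guess. Apply Lemma 3.2(b) and Proposition 3.4 with $R>1$ such that $1/(2R-1)>1-\varepsilon$. ∎

### 3.2 Regularity

**Theorem 2** *If a family of $d$-state probabilistic automata separates $L$ with margin $\gamma(n)=\Omega(n^{-c})$ for some $c<1$, then $L$ is regular. For $c=1$ this fails, even for the automata of a $(4,1)$-architecture.*

*Proof.* Apply Theorem 1 with $\varepsilon<1-c$. Choose $m_0\ge n_0$ so that $m^{-1+\varepsilon}<\gamma(2m)$ for all $m\ge m_0$. By (1), every word $u$ with $|u|\ge m_0$ has a shorter word $u'$ that can replace it, without affecting membership in $L$, in every context of length at most $|u|$.

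Let $|x|=m_0$. We show by induction on $|z|$ that $xz\in L\Leftrightarrow x'z\in L$. If $|z|\le m_0$, regard $z$ as the context. Otherwise regard $x$ and $x'$ as contexts for $z$, and use the induction hypothesis in the middle step:

$$xz\in L\iff xz'\in L\iff x'z'\in L\iff x'z\in L.$$

So every word of length $m_0$ is $L$-equivalent to a shorter word. Every class therefore contains a word of length less than $m_0$, and $L$ is regular.

For the second claim, let an architecture over $\{a,b\}$ keep two bits $h_a,h_b$. They record whether its coin has shown 1 on some $a$ and on some $b$, respectively. It accepts with probability $(1+h_a-h_b)/2$. On a word with $i$ letters $a$ and $j$ letters $b$,

$$P_v=\tfrac12+\tfrac12\big((1-v)^j-(1-v)^i\big).$$

If $i\le j$, this is at most $1/2$ for all $v$. If $i>j$ and $i+j\le n$, it is at least $\frac12+\frac1{2e(n+1)}$ at $v=\frac1{n+1}$. The language defined by $i>j$ is not regular. ∎

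The example also shows that the bound in Theorem 1 cannot be improved to $o(1/n)$.

**Corollary 3.5** Integer networks with strong guesses recognize exactly the regular languages. The same holds if they also have resetting neurons, breaking connections, Markovian faults or asynchronous updates, with all the associated probabilities guessed.

*Proof.* The activations, together with the bounded history on which the faults depend, form a finite state set that does not depend on the guess. Apply Theorem 2. Conversely, reliable integer networks simulate finite automata. ∎

**Corollary 3.6** Suppose the successive output vectors of the gates of an integer network form an infinite exchangeable sequence, such as the draws from a Pólya urn. Then any language the network recognizes with bounded error is regular.

*Proof.* By de Finetti's theorem, the acceptance probability is a fixed average of those of probabilistic automata on one state set. Apply Theorem 2. ∎

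## 4 The Size of Equivalent Automata

We first dispose of the classical rows of Table 1. A deterministic network has at most $2^N$ states, and a binary counter needs $2^{\Omega(N)}$.

With weak guesses there are at most $2^r$ automata. Two words whose state distributions agree in all of them to within $1/(4d)$ per coordinate are $L$-equivalent. This leaves $2^{2^{O(N)}}$ classes. Conversely, the language $\{xy:|x|=|y|=2^m,\ x\ne y\}$ has at least $2^{2^m}$ classes. A network of size $O(m)$ recognizes a padded version of it by guessing a position (see Step 4 below for the encoding).

### 4.1 The Upper Bound

**Theorem 3** *If the automata of a $(d,r)$-architecture separate $L$ with constant margin $\gamma>0$, then $L$ has a deterministic automaton with*

$$2^{2^{O(r4^rd^3)}}$$

*states, where the implied constant depends only on $\gamma$. For an integer network of size $N$ this is $2^{2^{2^{O(N)}}}$.*

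*Proof.* Take $R=\ell=2^{4^rd^2}$, as in Lemma 3.2(a), and put $n=\lceil\exp(\ell^c)\rceil$. Since $r,d\le\ell$, the logarithm of the right side of (2) is at most

$$O(c\,\ell^2\ln\ell)-\ell^{c-1}/2.$$

For a large constant $c=c(\gamma)$, the right side of (2) is thus below $\gamma$, and also $2r/n\le\gamma/8$. By (1), every word of length $n$ is $L$-equivalent to a shorter one. It remains to count the classes of words $w$ with $|w|<n$.

Write $v_i=1/(1+e^{-\theta_i})$ and let $\mathcal B=[-2\ln n,2\ln n]^r$. Any guess can be moved so that $\theta\in\mathcal B$ by changing each $v_i$ by at most $n^{-2}$. This changes $M_v(w)$ by at most $2r/n\le\gamma/8$ in norm.

For a letter $a$, the matrix $\partial M_v(a)/\partial\theta_i$ is tangent to $M_v(a)$. So by Lemma 3.3(a), each entry of $M_v(w)$ is $\Lambda$-Lipschitz in each $\theta_i$. Take a grid $G\subset\mathcal B$ of mesh $\gamma/(8rd\Lambda)$. Every guess then has a grid point at which all the matrices $M_v(w)$ with $|w|<n$ are reproduced to within $\gamma/4$ in norm. Since $\Lambda=\ell^{O(d)}$, we have $|G|=\ell^{O(rd)}$.

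For each $w$, record all entries of $M_v(w)$ at all grid points, to precision $\gamma/(4d)$. Two words with the same record have matrices within $3\gamma/4$ for every guess, so they are $L$-equivalent. The number of records is at most $(4d/\gamma+1)^{d^2|G|}=2^{\ell^{O(rd)}}$. ∎

### 4.2 The Lower Bound

**Theorem 4** *For every $D\ge2$ there is an architecture with one coin and $O(D^4)$ states that recognizes, with strong guesses, a language having at least $2^{2^D}-1$ equivalence classes. The same number of classes is attained by an integer network with one probabilistic gate and $O(\log D)$ neurons.*

*Proof.* The guess will name one of $2^D$ addresses, and the input will describe two sets of addresses. The gap of Definition 2.2 must hold on all words, so the guess is also used to expose ill-formed inputs.

**Step 1: Two amplifiers.** The function $T_\tau(p)=1-(1-p^s)^{\lceil\tau^{-s}\rceil}$ is the probability that an OR of disjoint ANDs is true on independent bits of mean $p$. It increases with $p$. As $s\to\infty$ it tends to 0 for $p<\tau$ and to 1 for $p>\tau$. Moreover $T_\tau(p)\le2(p/\tau)^s$ for $0<\tau<1$.

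Put $g_0=T_{0.3}(1-T_{0.5})$ and $g_1=T_{0.7}$. Fix $s$ so large that, for $b=0,1$:

1. $g_b(p)\le p/8$ whenever $p\le1/8$;
2. $\min(g_0(p),g_1(p))\le1/8$ for all $p$;
3. $g_b([0,0.9])\supseteq[0,0.9]$.

For property 2, treat $p\le0.6$ and $p\ge0.6$ separately. For property 3, use $g_b(0)=0$ and the fact that $g_0(0.4)$ and $g_1(0.8)$ tend to 1.

For an *address* $j\in\{0,1\}^D$ let

$$h_j=\underbrace{g_0\circ\dots\circ g_0}_{D}\circ\, g_{j_D}\circ\dots\circ g_{j_1}.$$

By property 3 there is a $v_j$ with $h_j(v_j)=0.9$, and by property 1 we have $v_j>1/8$. If $j\ne j'$, apply property 2 at the first position where they differ and property 1 thereafter. This gives

$$\min(h_j(v),h_{j'}(v))\le8^{-D-1}\qquad\text{for all }v. \tag{3}$$

**Step 2: The language.** Write a NAND gate as the list of its arguments in round brackets. A *template* is a formula of such gates with holes $\square$, each hole receiving its own argument. We use $\mathrm{And}=((\square\square))$, $\mathrm{Or}=((\square)(\square))$, and fixed templates $G_0,G_1$ realizing $g_0,g_1$. A further template, without holes, is the letter $x$. It stands for a fresh toss of the coin.

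Put $H=3D+2$. A *node of level $k$* is a template allowed at level $k$, enclosed in square brackets, with every hole filled by a node of level $k+1$. The allowed templates are as follows.

| Level | $1$ | $2,\dots,D+1$ | $D+2,\dots,2D+1$ | $2D+2,\dots,3D+1$ | $H$ |
|---|---|---|---|---|---|
| Template | And | Or | $G_0$ | $G_0$ or $G_1$ | $x$ |

Nodes of level $D+2$ are called *probes*. A word is *well formed* if it is a node of level 1 and, within each probe, nodes of the same level use the same template. Each probe then has an address $j$, and is true with probability $h_j(v)$.

A well-formed word is the AND of two ORs of $2^D$ probes each. Let $J,J'$ be the two sets of addresses that occur. If $j\in J\cap J'$, the formula is true with probability at least $0.81$ under the guess $v_j$. If $J\cap J'=\emptyset$, then by (3) it is true with probability at most $4^D8^{-D-1}\le1/16$ under every guess.

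Let $K$ be a power of two with $H<K\le2H$, and put $W=2^{12}K^2$. Let $L$ contain all words *except* those consisting of $W$ arbitrary letters followed by a well-formed word with $J\cap J'=\emptyset$.

Every nonempty set of addresses can occur as $J$. Consider prefixes that end just after the first of the two ORs. If two of them have different sets $J$, they are distinguished by a suffix with $J'=\{j\}$, where $j$ lies in the symmetric difference. So $L$ has at least $2^{2^D}-1$ classes.

**Step 3: The architecture.** A word is well formed exactly when it passes the following deterministic tests.

- Test 0 checks that the square brackets are balanced and nested to depth at most $H$, and that the first letter is an opening square bracket matched by the last letter.
- Test $k$, for $1\le k\le H$, examines each pair of square brackets at depth $k$. Reading each pair immediately inside it, together with its contents, as a hole, it checks that the text is a template allowed at level $k$. If $k\ge D+2$, it also checks that this template equals the preceding one at depth $k$ in the same probe, if any.

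Each test needs a register for $k$, a depth counter bounded by $H+1$, a few comparisons, and a finite control independent of $D$. The behavior of the other tests on words that fail Test 0 is immaterial.

A well-formed formula can be evaluated with one counter of range $O(D)$. Ignore square brackets, and maintain the invariant that every completed argument of every open gate has value 1. When $x$ is read and the coin shows 0, or when a closing round bracket is read, an argument of value 0 has been completed. Its parent then has value 1, so use the counter to skip past the parent's closing bracket. The formula is false exactly when the input ends during a skip.

The architecture accepts all words shorter than $W$. Otherwise it counts the number $Z$ of ones shown by the coin on the first $W$ letters, and sets $k=\lfloor16KZ/W\rfloor$. If $k\le H$, it runs Test $k$ on the rest of the input and accepts if the test *fails*. If $k>H$, it evaluates the rest as a formula and accepts if the value is 1. This takes $O(W^2)=O(D^4)$ states.

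The variable $16KZ/W$ has mean $16Kv$ and variance at most $1/64$. So it differs from its mean by less than $1/2$ with probability at least $15/16$. There are three cases for the rest of the input.

- It fails some Test $k$. The guess $v=(k+\frac12)/(16K)$ gives acceptance probability at least $15/16$.
- It is well formed and some $j$ lies in $J\cap J'$. The guess $v_j>1/8$ gives acceptance probability at least $\frac{15}{16}\cdot0.81>\frac23$.
- It is well formed and $J\cap J'=\emptyset$. No test fails, so every guess gives acceptance probability at most $1/16$.

Hence the architecture recognizes $L$.

**Step 4: The network.** The state consists of a bounded number of registers of $O(\log D)$ bits. They are only incremented, decremented, compared and copied, and $k$ is obtained from $Z$ by dropping low bits. So the transition function and the acceptance condition have Boolean circuits of size $O(\log D)$. Each Boolean gate is one neuron: $\sigma(x+y-1)$, $\sigma(x+y)$ or $\sigma(1-x)$. A stored bit is a neuron $z^+=\sigma(z+\mathrm{set}-\mathrm{reset})$.

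The network reads its binary input in blocks of length $O(\log D)$, timed by a ring of neurons. The first three bits of a block name a letter, under a fixed map onto the five-letter alphabet, and the other bits are ignored. During a block the network stores the letter and one toss, lets the circuit settle, and buffers the result. It copies the buffer to the state registers if the block is completed. When the input ends, it reports whether the state is accepting.

This network has $O(\log D)$ neurons. It recognizes the set of binary words that decode to members of $L$, which has at least as many classes as $L$. ∎

Taking $D=2^{\Theta(N)}$ completes Table 1. Comparing its rows gives the following.

**Corollary 4.1** There are integer networks of size $N$ that guess one probability and for which every equivalent integer network with only weak guesses has size $2^{\Omega(N)}$. Every equivalent deterministic integer network has size $2^{2^{\Omega(N)}}$.

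## 5 Proofs

### 5.1 The Existence of Shortenings

*Proof of Lemma 3.2.* Put $m=2r$. For $K\ge0$, let $\varphi_K(u)$ be the set of tuples $(q,q',S,k)$, with $S\subseteq\{1,\dots,m\}$ and $k\in\{0,\dots,K\}^S$, for which some run on $u$ from $q$ to $q'$ has counts at most $k$ in the coordinates of $S$. The sets $\varphi_K(u)$ and $\varphi_K(u')$ determine $\varphi_K(uu')$. So $\varphi_K$ is a morphism onto a finite monoid.

(a) The map $\varphi_0$ takes at most $\ell=2^{4^rd^2}$ values. A word $u$ of length $\ell$ therefore has two prefixes with the same value. Deleting the factor between them gives $u'$ with $\varphi_0(u')=\varphi_0(u)$. Given a run on $u'$, let $S$ be the set of coordinates where its count is zero. Some run on $u$ with the same endpoints also has count zero on $S$, and its other counts are at most $\ell$. So $u'$ is an $\ell$-shortening.

(b) The set of words with no $R$-shortening is closed under taking factors. Suppose it is infinite. By compactness there is a minimal nonempty subshift $X\subseteq\Sigma^{\mathbb Z}$ none of whose factors has an $R$-shortening. By minimality, each factor of $X$ occurs in all sufficiently long factors of $X$.

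**Claim.** There are $x\in X$ and a nonempty word $z=x_0\cdots x_{j-1}$ such that, for every $K$, some suffix $y$ of $\cdots x_{-2}x_{-1}$ satisfies $\varphi_K(yz)=\varphi_K(y)$.

The point of the claim is that $z$ does not depend on $K$. To prove it, let $\varphi=(\varphi_K)_{K\ge0}$, and let $\mathcal M$ be the closure of $\varphi(\Sigma^*)$ in the product of the finite monoids. This is a compact metrizable monoid. An element of it is determined by one upward closed subset of $\mathbb N^S$ for each triple $(q,q',S)$. By Dickson's lemma such a set has finitely many minimal elements. Hence $\mathcal M$ is *countable*.

The set

$$Z_0=\bigcap_{n\ge1}\overline{\{(x,\varphi(x_{-i}\cdots x_{-1})):x\in X,\ i\ge n\}}\subseteq X\times\mathcal M$$

is nonempty and compact. The continuous map $T(x,a)=(\mathrm{shift}(x),a\varphi(x_0))$ sends it into itself. Let $Z\subseteq Z_0$ be a minimal nonempty closed set with $T(Z)\subseteq Z$. Every forward orbit in $Z$ is dense in $Z$.

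The projection of $Z$ to $\mathcal M$ is countable and compact, so it has an isolated point $a$. The points of $Z$ with second coordinate $a$ form a nonempty open subset of $Z$. Take a point $(x,a)$ in it. Its orbit returns to this subset after some $j\ge1$ steps, and so $a\varphi(z)=a$ for $z=x_0\cdots x_{j-1}$.

Now fix $K$, and let $a_K$ be the $K$th coordinate of $a$. Among the factors of $X$, choose one whose image under $\varphi_K$ generates a two-sided ideal of least size. Every sufficiently long factor contains this one, so the images of all long factors generate that same ideal.

Let $y$ be a suffix of $\cdots x_{-2}x_{-1}$ that is long in this sense, and put $b=\varphi_K(y)$. By the definition of $Z_0$, we have $a_K=\varphi_K(y')\,b$ for some factor $y'y$ of $X$. Thus $a_K$ and $b$ generate the same ideal, say $b=s\,a_K\,t$. With $g=s\varphi_K(y')$ this gives $b=g^ibt^i$ for all $i\ge1$. Choosing $i$ so that $g^i$ is idempotent, we get

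$$b=g^ib=g^{i-1}s\,a_K.$$

Since $a_K\varphi_K(z)=a_K$, it follows that $b\,\varphi_K(z)=b$. This proves the claim.

Put $K_0=0$. For $t=0,\dots,m$, let $y_t$ be the suffix that the claim provides for $K_t$, and choose an integer

$$K_{t+1}>\max\big(K_t,\ |y_tz|/(R-1)\big).$$

Let $y$ be the longest of the $y_t$. We show that $y$ is an $R$-shortening of $yz$, which is a contradiction.

Take a run on $y$ with count vector $k$. One of the $m+1$ intervals $(K_t,K_{t+1}]$ contains none of the $m$ coordinates of $k$. For that $t$, let $S=\{i:k_i\le K_t\}$. Since $\varphi_{K_t}(y_tz)=\varphi_{K_t}(y_t)$, the part of the run on the suffix $y_t$ can be replaced by a run on $y_tz$ with the same endpoints and no larger counts in $S$. Each count $k_i$ with $i\notin S$ grows by at most $|y_tz|<(R-1)K_{t+1}<(R-1)k_i$. ∎

### 5.2 The Sensitivity of Long Products

*Proof of Lemma 3.3.* (a) We allow rectangular matrices of compatible sizes, each with at most $b$ rows. We prove the bound with $\lambda_b=(240\,b\ln n)^b$ in place of $\Lambda/2$, by induction on $b$.

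Fix an entry $(q,z)$ and let $P=(M_1\cdots M_m)(q,z)$. The term $t=m$ has absolute value at most $P$. If $b=1$, all other terms vanish. So let $b\ge2$, and add unreachable states until every matrix has exactly $b$ rows.

Let $F_t$ be a random map whose values $F_t(p)$ are drawn from the rows of $M_t$, independently for all $p$ and $t$. Let $Y$ be the indicator of the event $F_m\circ\dots\circ F_1(q)=z$, so that $\mathbb EY=P$. Put $s_m=0$ and

$$s_t=\sum_p\frac{A_t(p,F_t(p))}{M_t(p,F_t(p))}\qquad(t<m).$$

The summands are independent, have mean zero, and lie in $[-1,1]$. Hence $\mathbb E[s_t\mathbf 1_{F_t(p)=p'}]=A_t(p,p')$, and the terms with $t<m$ add up to $\sum_t\mathbb E[Ys_t]$.

For $t<m$, let $\kappa_t$ be the probability that $F_t$ is not a bijection. Two maps that differ at exactly one point cannot both be bijections. So resampling one value $F_t(p)$ changes it with probability at most $2\kappa_t$. A mean-zero variable $\xi$ with an independent copy $\xi'$ satisfies $\mathbb E|\xi|\le\mathbb E|\xi-\xi'|$. Applying this to each summand gives

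$$\mathbb E|s_t|\le4b\kappa_t. \tag{4}$$

Declare each $t<m$ *live* or *frozen* by an independent fair coin, and declare $m$ live. Let $\mathcal G$ be the information consisting of these marks and the frozen maps. A *cut* is a frozen time whose map is not a bijection. Divide $1,\dots,m$ into segments $I$, each ending at a cut or at $m$. With $S_I=\sum_{t\in I\text{ live}}s_t$ we have

$$\sum_t\mathbb E[Ys_t]=2\,\mathbb E\Big[Y\sum_IS_I\Big].$$

By (4) and the inequality $e^x\le1+2x$ on $[0,1]$, for $t<m$,

$$\mathbb E\Big[\mathbf 1_{t\text{ is not a cut}}\exp\Big(\frac{|s_t|\mathbf 1_{t\text{ live}}}{8b}\Big)\Big]\le\frac{1-\kappa_t}2+\frac{1+\kappa_t}2=1.$$

Put $B=56\,b\ln n$. By independence and Markov's inequality, the probability that a given interval contains no cut while its live $|s_t|$ sum to more than $B$ is at most $n^{-7}$. So, except with probability $n^{-5}$, all segments have $|S_I|\le B$.

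Define

$$\bar S_I=S_I\mathbf 1_{|S_I|\le B}-\mathbb E[S_I\mathbf 1_{|S_I|\le B}\mid\mathcal G].$$

Since $\mathbb E[S_I\mid\mathcal G]=0$ and $\sum_I|S_I|\le bn$, we have $\mathbb E\sum_I|S_I-\bar S_I|\le2bn^{-4}$.

Condition on $\mathcal G$. The segments are then independent, and each starts in a known set of at most $b-1$ states: either $\{q\}$ or the image of the preceding cut. Let $F_I$ be the composite map of segment $I$, restricted to that set. The matrix with entries $\mathbb E[\bar S_I\mathbf 1_{F_I(p)=p'}\mid\mathcal G]/(2B)$ is tangent to the conditional transition matrix of $F_I$. By the induction hypothesis,

$$\Big|\mathbb E\Big[Y\sum_I\bar S_I\ \Big|\ \mathcal G\Big]\Big|\le2B\lambda_{b-1}\big(\mathbb E[Y\mid\mathcal G]+n^{-3}\big).$$

Averaging over $\mathcal G$, the entry to be bounded has absolute value at most

$$P+4B\lambda_{b-1}(P+n^{-3})+4bn^{-4}\le\lambda_b(P+n^{-3}).$$

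(b) All entries of $M_1\cdots M_m$ are at least $n^{-3}$, so the case $k=1$ follows from (a).

For $k>1$, fix a row $q$ and group the terms by $t=t_k$. By induction, the row vector standing to the left of $A_t^k$ has entries $c_t(p)\,(M_1\cdots M_{t-1})(q,p)$ with $|c_t(p)|\le\Lambda^{k-1}$. Multiply row $p$ of $A^k_t$ by $c_t(p)/\Lambda^{k-1}$. The resulting matrices are still tangent, and the case $k=1$ applies to them. ∎

### 5.3 One Deletion for All Guesses

*Proof of Proposition 3.4.* Let $m=\lfloor n/\ell\rfloor\ge n/(2\ell)$, and write $w=u_1\cdots u_my$ with $|u_j|=\ell$. The suffix $y$ cannot increase the norm of a difference, so we disregard it.

Let $u'_j$ be an $R$-shortening of $u_j$. A run on $u_j'$ of probability $p$ yields a run on $u_j$ with the same endpoints and probability at least $p^R$. There are at most $2^{r\ell}$ runs on $u'_j$ from each state. Therefore

$$M_v(u'_j)\le2^{r\ell}M_v(u_j)^{1/R}. \tag{5}$$

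**Step 1: Smoothing.** Put $\alpha=1/(2R-1)$ and $\zeta=n^{-1-\alpha}$. Let $U$ be the matrix with all entries $1/d$, and define

$$N_j=(1-\zeta)M_v(u_j)+\zeta U,\qquad\Delta_j=(1-\zeta)\big(M_v(u'_j)-M_v(u_j)\big).$$

All entries of $N_j$ are at least $\zeta/d\ge n^{-3}$. Up to an error of norm at most $4m\zeta\le4n^{-\alpha}$, replacing $u_j$ by $u_j'$ changes $M_v(u_1\cdots u_m)$ by

$$D_j=N_1\cdots N_{j-1}\,\Delta_j\,N_{j+1}\cdots N_m.$$

Write $v_i=1/(1+e^{-\theta_i})$, and for $S\subseteq\{1,\dots,r\}$ put $\partial_S=\prod_{i\in S}\partial/\partial\theta_i$. The probability $p$ of a run of length at most $\ell$ satisfies

$$\partial_Sp=p\prod_{i\in S}\big(k_{i,1}(1-v_i)-k_{i,0}v_i\big),$$

so $|\partial_Sp|\le\ell^{|S|}p$. Hence $\ell^{-|S|}\partial_SN_j$ is tangent to $N_j$ for $S\neq\emptyset$.

By (5), for every $S$,

$$|\partial_S\Delta_j|\le\ell^{|S|}2^{r\ell+1}N_j^{1/R}\le\ell^{|S|}2^{r\ell+1}(d/\zeta)^{1-1/R}N_j\le\ell^{|S|}\,\Gamma\,N_j,$$

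where $\Gamma=2^{r\ell+1}d\,n^{1-\alpha}$. The last step uses $(1+\alpha)(1-1/R)=1-\alpha$. Thus $\partial_S\Delta_j/(\ell^{|S|}\Gamma)$ is also tangent to $N_j$.

**Step 2: Summing over the windows.** Fix $\theta$, $S$ and an entry $(q,q')$. Let $\epsilon_j$ be the sign of $\partial_SD_j(q,q')$ at this $\theta$. Expand $\sum_j\epsilon_j\partial_SD_j$ by the product rule.

Each term assigns a position in $\{1,\dots,m\}$ to each element of $S$ and to the symbol $\Delta$. Group the terms by the induced ordered partition of $S\cup\{\Delta\}$. There are at most $(r+1)^{r+1}$ groups. Absorb $\epsilon_j$ into $\Delta_j$. After division by $\ell^{|S|}\Gamma$, each group is a sum of the form treated in Lemma 3.3(b), with $k\le r+1$. Therefore

$$\sum_j|\partial_SD_j(q,q')|\le(r+1)^{r+1}\ell^r\,\Gamma\Lambda^{r+1}\qquad\text{for every }\theta. \tag{6}$$

**Step 3: Passing to the worst guess.** On an interval of length at least 1, a smooth function $g$ satisfies $\sup|g|\le\int|g|+\int|g'|$. Applying this in each coordinate of $\mathcal B=[-2\ln n,2\ln n]^r$ gives

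$$\sup_{\mathcal B}|g|\le\sum_S\int_{\mathcal B}|\partial_Sg|.$$

Integrating (6), we obtain

$$\sum_j\sup_{\mathcal B}\|D_j\|\le d^2(8\ln n)^r(r+1)^{r+1}\ell^r\,\Gamma\Lambda^{r+1}.$$

Since $m\ge n/(2\ell)$, some $j$ satisfies

$$\sup_{\mathcal B}\|D_j\|\le2^{r\ell+2}d^3(8\ln n)^r\big((r+1)\ell\Lambda\big)^{r+1}n^{-\alpha}.$$

Obtain $w'$ by replacing this $u_j$ with $u'_j$.

Finally, any guess can be moved so that $\theta\in\mathcal B$ by changing each $v_i$ by at most $n^{-2}$. This changes each of $M_v(w)$ and $M_v(w')$ by at most $2r/n$ in norm. Adding these errors and the smoothing error gives (2). ∎

## 6 Addendum and Open Problems

Two examples show the limits of the regularity theorem.

First, Theorem 2 fails for quantum automata. Let a qubit be rotated by $\theta$ on the letter $a$ and by $-\theta$ on $b$, so that it accepts with probability $\sin^2((\#a-\#b)\theta)$. The supremum over $\theta$ is 0 if the two counts agree and 1 otherwise. A guessed angle thus yields a nonregular language with margin 1. A related contrast appears in [AD11].

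Second, exchangeability in Corollary 3.6 cannot be weakened to stationarity. Let a gate output the signs of a centered stationary Gaussian sequence whose spectral measure is the Riesz product $\prod_{k\ge0}(1+\cos3^kt)$. The correlation $\rho$ at distance $n\ge1$ is $1/2$ if $n$ is a power of 3, and at most $1/4$ otherwise. Two signs agree with probability $\frac12+\frac1\pi\arcsin\rho$. Comparing the first toss with the last therefore recognizes a nonregular unary language with a constant gap.

We leave three questions open.

1. For one guessed probability and $d$ states, our bounds on the deterministic automaton are $2^{2^{\Omega(d^{1/4})}}$ and $2^{2^{O(d^3)}}$. What is the right power of $d$?
2. Lemma 3.2(b) is proved by compactness and gives no explicit $\ell$. Can the bound in Theorem 1 be improved to $(\log n)^{O(1)}/n$?
3. Two-way probabilistic automata running in polynomial expected time recognize only regular languages [DS90]. Does this remain true when they may guess the bias of their coin?
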